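# Exact Minimax and Adaptive Prediction for Functional Linear Regression over Arbitrary Slope Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies prediction in the functional linear model when the slope ranges over an arbitrary bounded set. No smoothness, eigenvalue decay or alignment is assumed. Under Gaussian noise and one fourth moment condition, the regression sample and a Gaussian white noise model are shown to simulate each other within a Kullback–Leibler divergence that does not grow with the sample size. It follows that the two models have the same risk functions to first order. In particular, the ratio of their minimax prediction risks tends to one over every infinite dimensional bounded convex class. A plug-in predictor attains this exact risk without knowing the law of the predictor. For bounded predictors it does so whenever the risk is of larger order than $(\log n)/n$, and no procedure can lower this threshold. The same construction gives asymptotic equivalence in the sense of Le Cam over an entire $\mathcal L_2$ ball under bounded kurtosis, and for nonparametric regression with any continuous kernel on a compact domain and any design distribution.

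**Keywords:** Adaptive prediction, asymptotic equivalence, exponential weighting, functional linear model, minimax risk, reproducing kernel Hilbert space.

## 1 Introduction

Predicting a scalar outcome from a curve is a basic task of functional data analysis (Ramsay and Silverman, 2005). The standard framework is the functional linear model

$$Y=\langle X,\beta\rangle+\epsilon,\qquad \langle X,\beta\rangle=\int_{\mathcal T}X(t)\beta(t)\,dt. \tag{1}$$

Here $X$ has law $P$ and covariance operator $C$. We take $\epsilon\sim N(0,\sigma^2)$, independent of $X$, with $\sigma>0$ known. A predictor $\hat\eta$ built from $n$ independent copies of $(X,Y)$ is judged by its excess risk

$$\mathcal E(\hat\eta)=\mathbb E^*\left[\hat\eta(X^*)-\langle X^*,\beta\rangle\right]^2,$$

where $\mathbb E^*$ averages over a new curve $X^*\sim P$.

Early optimality theory described the slope through the eigenfunctions of $C$ (Cai and Hall, 2006; Hall and Horowitz, 2007). Cai and Yuan (2012) removed this link for slopes in a reproducing kernel Hilbert space $\mathcal H(K)$. They showed that the minimax rate is $n^{-2r/(2r+1)}$ when the eigenvalues of $K^{1/2}CK^{1/2}$ are of order $k^{-2r}$. They also showed that this rate can be reached without knowing $C$.

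Both results use the fact that a ball of $\mathcal H(K)$ is an ellipsoid, so that one operator diagonalizes the problem. There is no such operator when the slope is monotone, Hölder continuous, of bounded variation, or sparse in a wavelet basis. This leaves two general questions. What is the minimax risk for an arbitrary class of slopes and an arbitrary covariance? How much is lost by not knowing the law of the curves?

The general results available give rates or bounds up to constant factors. Rates can be expressed through metric entropy (Yang and Barron, 1999; Prasadan and Neykov, 2024) or empirical entropy (Rakhlin, Sridharan and Tsybakov, 2017). Pathak, Wainwright and Xiao (2024) treated ellipsoids under an arbitrary known design. Neykov (2025, 2026) gave efficient procedures for certain convex classes under well conditioned designs.

Exact risks can be sought through asymptotic equivalence with white noise (Brown and Low, 1996). For random designs this was established by Brown, Cai, Low and Zhang (2002) and Reiß (2008), for classical smoothness classes and regular design distributions. Meister (2011) proved equivalence for model (1) and obtained sharp constants. He assumed polynomially decaying eigenvalues and a sufficiently smooth ellipsoid aligned with $C$.

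In this paper we answer both questions for arbitrary bounded classes, by comparing (1) with the white noise model

$$Z=\sqrt n\,C^{1/2}\beta+\sigma\xi. \tag{2}$$

The comparison has two steps. We first construct a random isometry that carries the signal in (2) to the signal in the regression sample. Both signals have length of order $\sqrt n$, yet the mean squared error of the match is bounded uniformly in $n$. We then show that a bounded error can be repaired, by adding a little noise and aggregating, at a cost of order $1/n$. Thus every risk function attainable in one model is essentially attainable in the other.

For adaptation, it is enough to solve the fixed design problem posed by the observed curves. For bounded curves, the resulting predictor is asymptotically exactly minimax once the risk is of larger order than $(\log n)/n$. At that order and below, ignorance of the design has an unavoidable cost.

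Section 2 presents the isometry, the minimax lower and upper bounds, and the equivalence theorem. Section 3 treats adaptation. Section 4 gives examples, including a negative answer to a question of Cai and Yuan (2012) on principal components. Section 5 contains some discussion, and Section 6 the proofs.

## 2 Exact Minimax Risk

### 2.1 Notation and definitions

We let $X$ take values in a separable real Hilbert space $\mathbb H$, with $\mathbb E\|X\|^2<\infty$. The main case is $\mathbb H=\mathcal L_2(\mathcal T)$. Write

$$C=\mathbb E(X\otimes X),\qquad C_n=\frac1n\sum_{i=1}^nX_i\otimes X_i,\qquad \mathbf Xh=(\langle X_i,h\rangle)_{i\le n}.$$

We do not assume that $X$ is centered, so an intercept can be included by appending a constant coordinate. The nonzero eigenvalues of $C$ are $s_1\ge s_2\ge\cdots$, with eigenvectors $\varphi_k$. For a nonnegative operator $A$, put $\|h\|_A^2=\langle h,Ah\rangle$.

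Our standing assumption on the design is that, for some $b>0$,

$$\mathbb E\left(\|X\|^2\langle X,h\rangle^2\right)\le b^2\|h\|_C^2\qquad\text{for all }h\in\mathbb H. \tag{3}$$

This condition is familiar from stochastic approximation (Bach and Moulines, 2013). It holds if $\|X\|\le b$. By the Cauchy–Schwarz inequality, it also holds with $b^2=c_0\operatorname{tr}C$ under the kurtosis condition of Cai and Yuan (2012),

$$\mathbb E\langle X,h\rangle^4\le c_0\|h\|_C^4\qquad\text{for all }h\in\mathbb H, \tag{4}$$

and hence for every Gaussian $X$. Summing (3) over a basis gives $\operatorname{tr}C\le b^2$. Moreover, $C_\tau=\mathbb E(X\otimes X\,1\{\|X\|\le\tau\})$ satisfies

$$(1-\delta)C\preceq C_\tau\preceq C\qquad\text{whenever }\tau^2\ge b^2/\delta. \tag{5}$$

Let $\mathcal R_n$ denote the regression experiment with $n$ observations. Let $\mathcal W_m=\mathcal W_m(C)$ denote model (2) with $n$ replaced by a real number $m>0$. The noise $\xi$ has independent $N(0,1)$ coordinates in an orthonormal basis of $\mathbb H$.

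The slope class $\mathcal B$ is any nonempty subset of $\mathcal B_R=\{h:\|h\|\le R\}$. The minimax risks in $\mathcal R_n$ and $\mathcal W_m$ are

$$M_n(\mathcal B,P)=\inf_{\hat\eta}\sup_{\beta\in\mathcal B}\mathbb E\,\mathcal E(\hat\eta),\qquad \rho_m(\mathcal B,C)=\inf_{\tilde\beta}\sup_{\beta\in\mathcal B}\mathbb E\|\tilde\beta-\beta\|_C^2.$$

In both infima the procedure may depend on $P$ and may be randomized. Projecting a predictor in $L_2(P)$ onto the compact convex set $\{\langle\cdot,h\rangle:h\in\mathcal B_R\}$ does not increase its loss. So when $P$ is known, it suffices in both models to consider slope estimators with values in $\mathcal B_R$.

If $\mathcal B$ is star-shaped, and in particular if it is convex, then

$$\rho_{\theta m}(\mathcal B,C)\le\theta^{-1}\rho_m(\mathcal B,C),\qquad 0<\theta\le1. \tag{6}$$

Indeed, $\theta\rho_{\theta m}(\mathcal B,C)$ is the minimax risk in $\mathcal W_m$ over the subset obtained by shrinking $\mathcal B$ toward its center by the factor $\sqrt\theta$.

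We use three standard facts about Gaussian shifts.

- The experiment $\mathcal W_{m+m'}$ is equivalent to an independent pair $\mathcal W_m,\mathcal W_{m'}$.
- Two shifts of $\sigma\xi$ that differ by $e$ have Kullback–Leibler divergence $\mathcal K=\|e\|^2/(2\sigma^2)$. Their total variation distance is at most $\|e\|/(2\sigma)$.
- If $y=w+\sigma\xi$ and $U$ is a linear contraction, then $Uy+\sigma(I-UU^*)^{1/2}\xi'$, with $\xi'$ an independent white noise, is $Uw$ plus white noise of level $\sigma$. We call this *passing $y$ through $U$*.

### 2.2 A coupling with white noise

**Theorem 1** *Assume (3). For every $n\ge1$ there is a linear isometry $V:\mathbb H\to\mathbb R^n\oplus\mathbb H$, depending on $P$ and measurably on $X_1,\dots,X_n$, such that*

$$\mathbb E\left\|\sqrt n\,VC^{1/2}\beta-(\mathbf X\beta,0)\right\|^2\le10\,b^2\|\beta\|^2\qquad\text{for all }\beta\in\mathbb H.$$

The bound involves neither the sample size nor the decay of the spectrum. It implies that each of $\mathcal R_n$ and $\mathcal W_n$ can simulate the other within Kullback–Leibler divergence $5b^2\|\beta\|^2/\sigma^2$.

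The proof rests on completing a square. If $D$ solves the linear equation $C^{1/2}D+D^*C^{1/2}=C_n-C$, then

$$(C^{1/2}+D)^*(C^{1/2}+D)=C_n+D^*D.$$

This identity supplies an exact isometry, with no perturbation expansion and no inverse of $C_n$. We take the solution that is block triangular with respect to the spectrum of $C$, and its variance is bounded by a geometric series.

A triangular structure also underlies the Gram–Schmidt construction of Reiß (2008). The identity is related to the bound on the Bures distance by a matrix $\chi^2$ divergence (see Temme et al., 2010).

### 2.3 Minimax lower bound

The next result says that nothing can be achieved in regression that cannot be achieved in white noise.

**Theorem 2** *Assume (3) and let $0<\delta\le1/4$. For every predictor $\hat\eta$ in $\mathcal R_n$ there is an estimator $\tilde\beta$ in $\mathcal W_{(1+2\delta)n}$ such that*

$$\mathbb E\|\tilde\beta-\beta\|_C^2\le\mathbb E\,\mathcal E(\hat\eta)+\frac{30\,b^2R^2}{\delta^2n}\qquad\text{for all }\beta\in\mathcal B_R.$$

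*In particular, $M_n(\mathcal B,P)\ge\rho_{(1+2\delta)n}(\mathcal B,C)-30b^2R^2/(\delta^2n)$ for every $\mathcal B\subset\mathcal B_R$.*

### 2.4 Minimax upper bound

The converse also holds.

**Theorem 3** *Assume (3) and let $0<\delta\le1/4$. For every estimator $\tilde\beta$ in $\mathcal W_{(1-2\delta)n}$ there is a predictor $\hat\eta$ in $\mathcal R_n$ such that*

$$(1-\delta)\,\mathbb E\,\mathcal E(\hat\eta)\le\mathbb E\|\tilde\beta-\beta\|_C^2+\frac{10\,b^2R^2}{\delta^2n}\left(1+\frac{4b^2R^2}{\delta\sigma^2}\right)\qquad\text{for all }\beta\in\mathcal B_R.$$

Theorems 2 and 3 hold at each $\beta$ separately. They therefore transfer oracle inequalities and Bayes risks as well as minimax bounds. Combining them with (6), and letting first $n\to\infty$ and then $\delta\to0$, gives the exact minimax risk.

**Corollary 1** *Assume (3). If $\mathcal B\subset\mathcal B_R$ is star-shaped and $n\rho_n(\mathcal B,C)\to\infty$, then*

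$$M_n(\mathcal B,P)=(1+o(1))\,\rho_n(\mathcal B,C).$$

*Both $\mathcal B$ and $P$ may vary with $n$, provided that $b$, $R$ and $\sigma$ are fixed.*

For a fixed convex class, the condition $n\rho_n\to\infty$ holds whenever $C^{1/2}\mathcal B$ is infinite dimensional. Such a set contains a $k$-dimensional ball for every $k$, so $\liminf n\rho_n\ge k\sigma^2$.

A finite second moment cannot replace (3). Suppose that $X=\sqrt{s_k/p_k}\,\varphi_k$ with probability $p_k$. Comparing the slopes $\pm R\varphi_k$ gives $M_n(\mathcal B_R,P)\ge R^2\sup_ks_k(1-p_k)^n$. For a given $C$ of infinite rank, this can tend to zero arbitrarily slowly.

### 2.5 Asymptotic equivalence

Let $\Delta_n(\mathcal B)$ be the Le Cam distance between $\mathcal R_n$ and $\mathcal W_n$. This is the smallest total variation error, uniform over $\beta\in\mathcal B$, with which each experiment can be turned into the other by a randomization free of $\beta$.

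**Theorem 4** *Let $P$ satisfy (3) and let $\mathcal B\subset\mathcal B_R$. Then $\Delta_n(\mathcal B)\to0$ under any one of the following conditions:*

*(a) the kurtosis condition (4) holds;*

*(b) $X$ takes values in a compact set;*

*(c) $\mathcal B$ is relatively compact.*

*If (4) holds and $s_k=O(k^{-2r})$ for some $r>1/2$, then $\Delta_n^2(\mathcal B_R)=O(n^{-(2r-1)/(2r+1)})$.*

Thus functional linear regression on any square integrable Gaussian process is asymptotically equivalent to white noise over the whole $\mathcal L_2$ ball. None of the smoothness, decay or alignment conditions of Meister (2011) is needed.

Condition (3) alone does not give equivalence. Let $X=\varphi_j$ with probability $2^{-j}$, take $n=2^j$, and compare $\beta=0$ with $\beta=\varphi_j$. Put $g(x)=2\Phi(\sqrt x/(2\sigma))-1$. The total variation distance is $g(1)$ in $\mathcal W_n$. In $\mathcal R_n$ it tends to $\mathbb Eg(N)$, with $N$ Poisson of mean one, which is smaller by strict concavity. Theorems 2 and 3 still apply to this design.

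## 3 Adaptive Prediction

The predictor of Theorem 3 uses $C$. We now give one that uses no knowledge of $P$.

Fix $\tau>0$, discard the observations with $\|X_i\|>\tau$, and put

$$\hat C=\frac1n\sum_{i=1}^nX_i\otimes X_i\,1\{\|X_i\|\le\tau\},\qquad\hat\rho=\rho_n(\mathcal B,\hat C).$$

Given the curves, the retained responses form a fixed design regression equivalent to $\mathcal W_n(\hat C)$. Its minimax in-sample risk is $\hat\rho$.

For $\mu\ge1$, call $\hat\eta=\langle\cdot,\hat\beta\rangle$ a *$\mu$-plug-in predictor* if $\hat\beta\in\mathcal B_R$ and

$$\sup_{\beta\in\mathcal B}\mathbb E\left(\|\hat\beta-\beta\|_{\hat C}^2\,\middle|\,X_1,\dots,X_n\right)\le\mu\hat\rho+\frac{R^2\operatorname{tr}\hat C}{n}. \tag{7}$$

A 1-plug-in predictor always exists. The maximal risk of a fixed rule is continuous in the retained curves, uniformly over rules with values in $\mathcal B_R$. The slack in (7) therefore permits a measurable choice among countably many rules. Allowing $\mu>1$ covers fixed design methods that are optimal only up to a factor.

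**Theorem 5** *Assume (3), and let $n\ge2$ and $0<\delta\le1/4$. Suppose that either $\tau^2\ge b^2/\delta$ or $\|X\|\le\tau$ almost surely. For every $\mathcal B\subset\mathcal B_R$, every $\mu$-plug-in predictor satisfies*

$$\sup_{\beta\in\mathcal B}\mathbb E\,\mathcal E(\hat\eta)\le\mu\left\{\frac{\rho_{(1-\delta)^4n}(\mathcal B,C)}{(1-\delta)^4}+\frac{c\,\tau^2R^2\log n}{\delta^2n}\right\},$$

*where $c$ is a numerical constant.*

The parameter $\delta$ appears only in the analysis. The constant $b$ need not be known, since $\tau$ may be any slowly diverging sequence.

**Corollary 2** *Assume (3), let $\mathcal B\subset\mathcal B_R$ be star-shaped, and let $\tau=\tau_n\to\infty$. Suppose that $n\rho_n(\mathcal B,C)/(\tau_n^2\log n)\to\infty$. Then $\hat\rho/\rho_n(\mathcal B,C)\to1$ in probability, and every 1-plug-in predictor satisfies*

$$\sup_{\beta\in\mathcal B}\mathbb E\,\mathcal E(\hat\eta)=(1+o(1))\,M_n(\mathcal B,P).$$

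*If $X$ is bounded, it suffices that $n\rho_n(\mathcal B,C)/\log n\to\infty$.*

In this range, even an unlimited supply of unlabeled curves cannot improve the leading constant of the minimax risk. The next theorem shows that the threshold $(\log n)/n$ is sharp for statements that are uniform over designs.

**Theorem 6** *Let $\mathbb H$ be infinite dimensional and let $\sigma=1$. In each case below there are finite families $\mathcal P_n$ of laws with $\|X\|\le1$ having the stated properties. The infimum is over predictors that may depend on $\mathcal P_n$ but not on $P$.*

*(a) For every $A>0$ there is $u>1$ such that*

$$\max_{P\in\mathcal P_n}M_n(\mathcal B_1,P)\le(A+o(1))\frac{\log n}n,\qquad\inf_{\hat\eta}\max_{P\in\mathcal P_n}\sup_{\beta\in\mathcal B_1}\mathbb E\,\mathcal E(\hat\eta)\ge(uA-o(1))\frac{\log n}n.$$

*(b) For all large $n$,*

$$\max_{P\in\mathcal P_n}M_n(\mathcal B_1,P)\le\frac3n,\qquad\inf_{\hat\eta}\max_{P\in\mathcal P_n}\sup_{\beta\in\mathcal B_1}\mathbb E\,\mathcal E(\hat\eta)\ge\frac{\log n}{60\,n\log\log n}.$$

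A logarithmic advantage from knowing the design has also been found in classification (Golovnev, Pál and Szörényi, 2019).

## 4 Examples

### 4.1 Reproducing kernel Hilbert spaces

For a ball of $\mathcal H(K)$, write $\beta=K^{1/2}f$ with $\|f\|\le R$, and apply the results to the predictor $K^{1/2}X$. Its covariance is $K^{1/2}CK^{1/2}$, and it inherits (4). Under (4), Theorem 4 shows that the eigenvalues of this operator asymptotically determine the whole statistical experiment, and not only the rate found by Cai and Yuan (2012). The limiting model is the sequence model of Pinsker (1980).

Ordinary nonparametric regression, $Y=f(T)+\epsilon$ with $T\sim\nu$, is the case $\mathbb H=\mathcal H(K)$ and $X=K(T,\cdot)$. If $K$ is continuous on a compact metric space, then $X$ has compact range. By Theorem 4(b), regression over a ball of $\mathcal H(K)$ is asymptotically equivalent to observing $f$ in white noise on $L_2(\nu)$, for every $\nu$.

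This includes Sobolev smoothness greater than $d/2$ on $[0,1]^d$. The design may have a vanishing or unbounded density, or be supported on a manifold or a fractal. The value $d/2$ is the classical boundary for equivalence (see Brown and Zhang, 1998, for $d=1$).

### 4.2 Brownian predictors and principal components

Let $X$ be Brownian motion on $[0,1]$, and put $f(t)=\int_t^1\beta(v)\,dv$. Then $\|\beta\|_C=\|f\|_{\mathcal L_2}$, and (2) amounts to observing $f$ directly in white noise. Prediction with a bounded decreasing slope therefore has the same asymptotic minimax risk, constant included, as estimation of the corresponding convex Lipschitz function. Likewise, the risk bounds for wavelet shrinkage of $f$ (Donoho and Johnstone, 1998) carry over through Theorem 3.

Cai and Yuan (2012) asked whether principal component methods reach the optimal rate without alignment. This example shows that they need not. Call $\hat\beta$ *equivariant* if replacing every $X_i$ by $OX_i$ replaces $\hat\beta$ by $O\hat\beta$, for each orthogonal operator $O$. Principal component regression, partial least squares and $\mathcal L_2$ ridge regression are equivariant, with fixed or cross-validated tuning. The following bound uses a symmetry argument in the spirit of Ng (2004).

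**Proposition 1** *Let $X$ be centered Gaussian and put $a_k=s_k\langle\beta,\varphi_k\rangle^2$. Every equivariant estimator satisfies*

$$\mathbb E\|\hat\beta-\beta\|_C^2\ge\frac12\sum_ka_k\,1\{4na_k\le\sigma^2\}.$$

For Brownian motion and $\beta\equiv1$ we have $a_k=2\{(k-\tfrac12)\pi\}^{-4}$, so the bound is of order $n^{-3/4}$. On a Sobolev ball of order $m\ge1$ containing this slope, $f$ has smoothness $m+1$. The plug-in predictor with $\tau^2=\log n$ then has risk $O(n^{-(2m+2)/(2m+3)})$. Every equivariant method thus loses a power of $n$.

## 5 Discussions

For bounded slope classes and designs satisfying (3), the law of the curves affects the first order minimax risk only through the set $C^{1/2}\mathcal B$. The effect of alignment is contained in the geometry of that set. Above the level $(\log n)/n$, the observed curves describe this geometry accurately enough for exact adaptation.

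The results have some limits. The noise is Gaussian with known variance, whereas the rate bounds of Cai and Yuan (2012) require only finite variance. The risk $\rho_n$ has no closed form in general, and we do not claim that a 1-plug-in predictor can be computed efficiently for every class. When the risk with known design is of order $1/n$, Theorems 5 and 6 leave a gap of a factor $\log\log n$. Finally, the curves are fully observed; see Yan and Yao (2026) for rates under discrete sampling.

## 6 Proofs

### 6.1 Proof of Theorem 1

We may assume $C\ne0$. Put $t_l=3^{-l}s_1$ for $l\ge0$. Let $\Pi_l$ be the spectral projection of $C$ for the interval $(t_{l+1},t_l]$, which has finite rank. Let $b_l\le b$ be the smallest constant such that

$$\mathbb E\left(\|\Pi_lX\|^2\langle X,h\rangle^2\right)\le b_l^2\|h\|_C^2\qquad\text{for all }h.$$

Choose $L$ with $2nt_{L+1}\le b^2/(100n)$, and let $\mathbb H_0$ be the range of $\Pi_0+\dots+\Pi_L$. On this finite dimensional space define

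$$\Lambda_l=\tfrac12\Pi_l+\sum_{j=l+1}^L\Pi_j,\qquad D=\sum_{l=0}^LC^{-1/2}\Pi_l(C_n-C)\Lambda_l.$$

The operator $C^{1/2}D$ consists of the blocks of $C_n-C$ above the diagonal, together with half of each diagonal block. Hence $2\langle C^{1/2}h,Dh\rangle=\langle h,(C_n-C)h\rangle$ for $h\in\mathbb H_0$, and

$$n\|(C^{1/2}+D)h\|^2=\|\mathbf Xh\|^2+n\|Dh\|^2.$$

It follows that

$$\sqrt n\,(C^{1/2}+D)h\mapsto(\mathbf Xh,\sqrt n\,Dh)$$

is a well defined linear isometry on a subspace of $\mathbb H_0$. Extend it to an isometry $V:\mathbb H_0\to\mathbb R^n\oplus\mathbb H_0$. Gram–Schmidt orthogonalization does this measurably. On $\mathbb H_0^\perp$ set $Vh=(0,h)$.

Write $\Gamma h=\sqrt n\,VC^{1/2}h-(\mathbf Xh,0)$. For $h\perp\mathbb H_0$,

$$\mathbb E\|\Gamma h\|^2=2n\|h\|_C^2\le\frac{b^2\|h\|^2}{100n}.$$

For $h\in\mathbb H_0$, we have $\Gamma h=(0,\sqrt nDh)-\sqrt nVDh$, so $\|\Gamma h\|\le2\sqrt n\|Dh\|$.

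The summands of $Dh$ are mutually orthogonal, and each is an average of $n$ independent centered vectors. Therefore

$$n\,\mathbb E\|Dh\|^2\le\sum_{l=0}^L\frac{\mathbb E\left(\|\Pi_lX\|^2\langle X,\Lambda_lh\rangle^2\right)}{t_{l+1}}\le\sum_{l=0}^L\frac{b_l^2}{t_{l+1}}\|\Lambda_lh\|_C^2\le\sum_{j\ge0}w_j\|\Pi_jh\|^2,$$

where

$$w_j=\frac34b_j^2+\sum_{l<j}3^{l+1-j}b_l^2\le\frac94b^2. \tag{8}$$

By Minkowski's inequality, for every $h\in\mathbb H$,

$$\left(\mathbb E\|\Gamma h\|^2\right)^{1/2}\le2\Big(\sum_{j\ge0}w_j\|\Pi_jh\|^2\Big)^{1/2}+\frac{b\|h\|}{10\sqrt n}. \tag{9}$$

The right side is at most $3.1\,b\|h\|$, which proves the theorem. ∎

We record the two conversions that $V$ provides.

**(C1)** From the responses $\mathbf Y$ and an independent white noise $\xi'$, form
$$V^*(\mathbf Y,\sigma\xi')=\sqrt n\,C^{1/2}\beta+e+\sigma\xi.$$

**(C2)** Given $\sqrt n\,C^{1/2}\beta+\sigma'\xi$, draw $X_1,\dots,X_n$ from $P$. Pass the observation through the $\mathbb R^n$ component of $V$. The result is $\mathbf X\beta+e+\sigma'\zeta$.

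In both cases $e$ is a function of $\beta$ and the curves, with $\|e\|\le\|\Gamma\beta\|$. Conditionally on the curves, the output noise $\xi$ or $\zeta$ is standard Gaussian.

### 6.2 Proof of Theorem 2

We remove the error $e$ by exponential weighting. Part (a) of the next lemma is due to Leung and Barron (2006) and Dalalyan and Tsybakov (2008). Part (b) is the progressive mixture bound of Catoni (2004) and Juditsky, Rigollet and Tsybakov (2008). The Appendix proves both in the form needed here.

**Lemma 1** *Let $(\beta_s)$ be a measurable family in $\mathcal B_R$, and let $\gamma$ be a probability measure on the index set. In each case below there is an estimator $\bar\beta\in\mathcal B_R$ satisfying the stated bound for all $\beta\in\mathcal B_R$ and all probability measures $Q$.*

*(a) In $\mathcal W_m(A)$, with $A$ of trace class,*

$$\mathbb E\|\bar\beta-\beta\|_A^2\le\int\|\beta_s-\beta\|_A^2\,dQ(s)+\frac{4\sigma^2}m\mathcal K(Q|\gamma).$$

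*(b) In $\mathcal R_m$, with $m\ge0$ and $\tau>0$ given,*

$$\mathbb E\|\bar\beta-\beta\|_{C_\tau}^2\le\int\|\beta_s-\beta\|_{C_\tau}^2\,dQ(s)+\frac{2\sigma^2+8\tau^2R^2}{m+1}\mathcal K(Q|\gamma).$$

We may assume that $\hat\eta$ is given by a slope estimator $\hat\beta(\mathbf X,\mathbf Y)\in\mathcal B_R$. Split $\mathcal W_{(1+2\delta)n}$ into independent observations $Z_1$ and $Z_2$, of sizes $(1+\delta)n$ and $\delta n$. Applying (C2) to $Z_1/\sqrt{1+\delta}$ gives curves with law $P$ and

$$y=\mathbf X\beta+e+\frac{\sigma}{\sqrt{1+\delta}}\,\zeta,\qquad\mathbb E\|e\|^2\le10b^2R^2.$$

Put $v=\sigma^2\delta/(1+\delta)$, and define

$$\beta_s=\hat\beta(\mathbf X,y+s)\quad(s\in\mathbb R^n),\qquad\gamma=N(0,vI),\qquad Q=N(-e,vI).$$

Let $\tilde\beta$ be the aggregate of Lemma 1(a), computed from $Z_2$. It uses $\gamma$ but not $Q$.

If $s$ is drawn from $Q$, then conditionally on the curves $y+s\sim N(\mathbf X\beta,\sigma^2I)$. Thus $(\mathbf X,y+s)$ has exactly the law of a regression sample, and

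$$\mathbb E\int\|\beta_s-\beta\|_C^2\,dQ(s)=\mathbb E\,\mathcal E(\hat\eta).$$

Apply Lemma 1(a) conditionally on $(\mathbf X,y)$ and take expectations. The additional term is

$$\frac{4\sigma^2}{\delta n}\cdot\frac{\mathbb E\|e\|^2}{2v}\le\frac{20(1+\delta)b^2R^2}{\delta^2n}\le\frac{30b^2R^2}{\delta^2n}.\qquad\blacksquare$$

### 6.3 Proof of Theorem 3

We may assume $\tilde\beta\in\mathcal B_R$. Split the sample into parts of sizes $n_2=\lfloor\delta n\rfloor$ and $n_1=n-n_2$. Put $m=(1-2\delta)n$ and $\theta=\sqrt{m/n_1}$, so that $\theta^2\le1-\delta$.

Apply (C1) to the part of size $n_1$ and multiply by $\theta$. This gives

$$y=\sqrt m\,C^{1/2}\beta+\theta e+\theta\sigma\xi.$$

Let $\gamma$ be the law of white noise of level $\sigma\sqrt{1-\theta^2}$, and let $Q$ be its translate by $-\theta e$. Put $\beta_s=\tilde\beta(y+s)$. When $s$ is drawn from $Q$, the sum $y+s$ has exactly the law of the observation in $\mathcal W_m$. Hence

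$$\mathbb E\int\|\beta_s-\beta\|_C^2\,dQ(s)=\mathbb E\|\tilde\beta-\beta\|_C^2,\qquad\mathbb E\,\mathcal K(Q|\gamma)\le\frac{5b^2R^2}{\delta\sigma^2}.$$

Conditionally on the first part and on $y$, apply Lemma 1(b) to the remaining observations with $\tau^2=b^2/\delta$. The theorem follows from (5) and $n_2+1\ge\delta n$. ∎

### 6.4 Proof of Theorem 4

We localize by sample splitting, as in Nussbaum (1996). Let $k_j$ be the rank of $\Pi_j$, and put $N_J=k_0+\dots+k_J$.

The coefficient $\langle\beta,\varphi_k\rangle$ has the unbiased estimators

$$\frac1{ms_k}\sum_{i=1}^mY_i\langle X_i,\varphi_k\rangle\ \text{ in }\mathcal R_m,\qquad\frac{\langle Z,\varphi_k\rangle}{\sqrt{ms_k}}\ \text{ in }\mathcal W_m.$$

By (3), both have variance at most $(\sigma^2+b^2R^2)/(ms_k)$. In either model, let the pilot $\beta^\circ$ estimate the first $N_J$ coefficients in this way and set the rest to zero.

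Suppose such a pilot is available from an independent experiment, which is kept. Subtract the signal of $\beta^\circ$ from the data, apply (C1) or (C2), and add the signal of $\beta^\circ$ in the target model. Conditionally on the pilot experiment and the curves, the output and its target are Gaussian shifts whose means differ by at most $\|\Gamma(\beta-\beta^\circ)\|$. The total variation error is therefore at most

$$\mathbb E\|\Gamma(\beta-\beta^\circ)\|/(2\sigma).$$

Since $\beta^\circ$ is independent of $\Gamma$, inequality (9) applies conditionally on $\beta^\circ$.

Take $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Use this construction in both directions along each link of the chain

$$\mathcal R_{n_1}\otimes\mathcal R_{n_2}\ \longleftrightarrow\ \mathcal R_{n_1}\otimes\mathcal W_{n_2}\ \longleftrightarrow\ \mathcal W_{n_1}\otimes\mathcal W_{n_2},$$

taking the pilot from the factor that is unchanged. For every $J$ we obtain

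$$\Delta_n^2(\mathcal B)\le c_1\left\{\frac1n\sum_{j\le J}\frac{w_jk_j}{t_j}+\sup_{\beta\in\mathcal B}\sum_{j>J}w_j\|\Pi_j\beta\|^2+\frac1n\Big(1+\frac{N_J}{nt_J}\Big)\right\}, \tag{10}$$

where $c_1$ depends only on $b$, $R$ and $\sigma$. For fixed $J$, the first and last terms vanish as $n\to\infty$. It remains to show that the middle term vanishes as $J\to\infty$.

Under (a), the Cauchy–Schwarz inequality gives $b_l^2\le c_0\operatorname{tr}(\Pi_lC)\to0$. Under (b), $b_l$ is at most the supremum of $\|\Pi_lx\|$ over a compact set, which also tends to zero. In both cases $w_j\to0$ by (8). Under (c), the $w_j$ are bounded and $\sum_{j>J}\|\Pi_j\beta\|^2\to0$ uniformly on $\mathcal B$. This proves that $\Delta_n(\mathcal B)\to0$.

For the rate, (4) gives $b_l^2\le c_0k_lt_l$, and so $w_j\le3c_0t_jN_j$. The eigenvalue bound gives $N_j=O(t_j^{-1/(2r)})$. The first two terms in (10) are then $O(n^{-1}t_J^{-1/r})$ and $O(t_J^{1-1/(2r)})$. Choose $J$ with $t_J\asymp n^{-2r/(2r+1)}$. Both terms become $O(n^{-(2r-1)/(2r+1)})$, and the last term is $O(1/n)$. ∎

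### 6.5 Proof of Theorem 5 and Corollary 2

The first ingredient is the stability of the white noise risk under perturbation of the covariance.

**Lemma 2** *Let $A$ and $B$ be nonnegative trace class operators. Suppose that $aA\preceq B+\kappa I$ and $aB\preceq A+\kappa I$, where $0<a<1$ and $\kappa>0$. Then for every $\mathcal B\subset\mathcal B_R$,*

$$\rho_n(\mathcal B,A)\le\frac1a\,\rho_{a^2n}(\mathcal B,B)+\Big(\frac4a+\frac2{1-a}\Big)\kappa R^2.$$

The second is a standard consequence of the matrix Bernstein inequality.

**Lemma 3** *Let $n\ge2$, $0<\delta\le1/4$ and $\kappa=8\tau^2\log n/(\delta n)$. With probability at least $1-8n^{-2}$,*

$$(1-\delta)C_\tau-\kappa I\preceq\hat C\preceq(1+\delta)C_\tau+\kappa I.$$

Put $a=(1-\delta)^2$. Under either assumption on $\tau$, we have $(1-\delta)C\preceq C_\tau\preceq C$ and $\|C\|\le\tau^2$. On the event of Lemma 3 it follows that

$$aC\preceq\hat C+\kappa I,\qquad a\hat C\preceq C+\kappa I. \tag{11}$$

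This event depends only on the curves. On it, Lemma 2 gives

$$\hat\rho\le a^{-1}\rho_{a^2n}(\mathcal B,C)+4\kappa R^2/\delta.$$

Also, since $\|\hat\beta-\beta\|\le2R$, (7) and (11) give

$$\mathbb E\left(\|\hat\beta-\beta\|_C^2\,\middle|\,X_1,\dots,X_n\right)\le\frac1a\Big(\mu\hat\rho+\frac{\tau^2R^2}n+4\kappa R^2\Big).$$

Off the event, the loss is at most $4\tau^2R^2$. Taking expectations proves Theorem 5.

For Corollary 2, fix $\delta$. Eventually $\tau_n^2\ge b^2/\delta$, and $\kappa=o(\rho_n(\mathcal B,C))$. Theorem 5 and (6) bound the maximal risk by $\{(1-\delta)^{-8}+o(1)\}\rho_n(\mathcal B,C)$. Applying Lemma 2 in both directions, together with (6), gives

$$a^3-o(1)\le\hat\rho/\rho_n(\mathcal B,C)\le a^{-3}+o(1)$$

with probability tending to one. Now let $\delta\to0$ and use Corollary 1.

If $X$ is bounded, then for large $n$ no curve is discarded. The same argument applies with $\tau$ equal to the bound on $\|X\|$. ∎

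### 6.6 Proof of Theorem 6

Let $d=\lceil\sqrt n\rceil$. The integer $k\ge1$ and the numbers $\ell>0$, $u>1$ and $0<\theta\le1$ are chosen at the end. Take orthonormal vectors $e_{gj}$, for $g\le k$ and $j\le d$. For $J\in\{1,\dots,d\}^k$, define

$$P_J(X=e_{gj})=\begin{cases}u\ell/n,&j=J_g,\\ \ell/n,&j\ne J_g,\end{cases}$$

and put the remaining mass at zero. With our choices this is a probability law for large $n$. Let $\mathcal P_n$ consist of these laws.

*Known design.* At each point $e_{gJ_g}$, predict the mean of the responses observed there, or zero if there are none. Predict zero elsewhere. If $N$ is the number of observations at $e_{gJ_g}$, the mean squared error at that point is at most $\mathbb E\{2/(N+1)\}\le2/(u\ell)$. The other points together contribute at most $\ell/n$ to the risk. Hence

$$M_n(\mathcal B_1,P_J)\le(\ell+2k)/n. \tag{12}$$

*Unknown design.* Draw $J$ uniformly, and use the law $P_J$ with the slope $\beta_J=k^{-1/2}\sum_ge_{gJ_g}$. Fix $g$ and reveal all other coordinates of $J$. Let $L_j$ be the likelihood of $J_g=j$, and let $p_j=L_j/\sum_iL_i$ be its posterior probability.

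Whatever value $x$ is predicted at $e_{gj}$, the posterior expected contribution of that point to the excess risk is

$$\frac\ell n\left\{up_j(x-k^{-1/2})^2+(1-p_j)x^2\right\}\ge\frac{u\ell}{nk}\,p_j\Big(1-\frac{up_j}{up_j+1-p_j}\Big)\ge\frac{u\ell}{nk}\,p_j\left\{1-(up_j)^\theta\right\}.$$

The last step holds because the fraction is at most $\min(1,up_j)$. After summing over $j$ and taking expectations, we need to bound $\mathbb E\sum_jp_j^{1+\theta}=\mathbb E\,p_{J_g}^\theta$. By Jensen's inequality,

$$p_{J_g}^\theta=d^{-\theta}\Big(\frac1d\sum_j\frac{L_j}{L_{J_g}}\Big)^{-\theta}\le d^{-\theta}\cdot\frac1d\sum_j\Big(\frac{L_{J_g}}{L_j}\Big)^\theta.$$

For $j\ne J_g$, only observations at $e_{gJ_g}$ and $e_{gj}$ affect the likelihood ratio. The $\theta$th moment of the factor from one such observation is $u^{\theta}$ or $u^{-\theta}$, respectively, times $\exp\{\theta(1+\theta)/(2k)\}$. Therefore

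$$\mathbb E(L_{J_g}/L_j)^\theta\le(1+\ell\psi/n)^n\le e^{\ell\psi},\qquad\psi=(u^{1+\theta}+u^{-\theta})e^{1/k}-u-1.$$

Since $\psi\ge0$, this bound also covers $j=J_g$. Summing over $g$, the Bayes risk is at least

$$\frac{u\ell}n\left\{1-(u/d)^\theta e^{\ell\psi}\right\}. \tag{13}$$

For (a), take $\ell=A\log n$ and $\theta=1$. Choose $u$ close enough to one and $k$ large enough that $A\psi\le1/4$. Then $(u/d)e^{\ell\psi}\le un^{-1/4}\to0$.

For (b), take $k=\ell=1$, $u=\log n/(50\log\log n)$ and $\theta=1/\log(eu)$. For large $n$ we have $u^\theta\le e$, $\psi\le11u$ and $\theta\ge1/\log\log n$. Thus

$$(u/d)^\theta e^\psi\le\exp\left\{1-\Big(\frac12-\frac{11}{50}\Big)\frac{\log n}{\log\log n}\right\}\to0.$$

In both cases the claims follow from (12) and (13). ∎

### 6.7 Proof of Proposition 1

An operator that changes the signs of some of the $\varphi_k$ preserves both $P$ and the loss. By equivariance, the risk is the same at all slopes obtained from $\beta$ by such sign changes. It therefore equals the average risk over independent uniform signs.

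Changing the $k$th sign gives Kullback–Leibler divergence $2na_k/\sigma^2$. If $4na_k\le\sigma^2$, Pinsker's inequality bounds the total variation distance by $1/2$. The two-point bound then shows that coordinate $k$ contributes at least $a_k/2$ to the average risk. Summing over $k$ completes the proof. ∎

## Appendix – Auxiliary Results

### Proof of Lemma 1

Both parts use the Gibbs variational formula. For $T>0$ and a bounded function $\ell_s$,

$$-T\log\int e^{-\ell_s/T}d\gamma(s)=\min_Q\Big\{\int\ell_s\,dQ(s)+T\,\mathcal K(Q|\gamma)\Big\},$$

and the minimizer has density proportional to $e^{-\ell_s/T}$ with respect to $\gamma$.

(a) Put $\nu=\sigma/\sqrt m$ and $y=m^{-1/2}A^{1/2}Z=A\beta+\nu g$. Here $g\sim N(0,A)$ takes values in $\mathbb H$. Let

$$\ell_s=\|\beta_s\|_A^2-2\langle y,\beta_s\rangle=\|\beta_s-\beta\|_A^2-\|\beta\|_A^2-2\nu\langle g,\beta_s\rangle.$$

Let $\pi$ be the minimizer for $T=4\nu^2$, and set $\bar\beta=\int\beta_s\,d\pi$. Since $\mathcal K(\pi|\gamma)\ge0$, the variational formula gives

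$$\mathbb E\int\|\beta_s-\beta\|_A^2\,d\pi-2\nu\,\mathbb E\langle g,\bar\beta\rangle\le\int\|\beta_s-\beta\|_A^2\,dQ+4\nu^2\mathcal K(Q|\gamma).$$

The derivative of $\bar\beta$ with respect to $g$ is $(2\nu)^{-1}$ times the covariance operator of $\beta_s$ under $\pi$. Gaussian integration by parts therefore yields

$$2\nu\,\mathbb E\langle g,\bar\beta\rangle=\mathbb E\int\|\beta_s-\bar\beta\|_A^2\,d\pi.$$

The left side of the preceding inequality is thus $\mathbb E\|\bar\beta-\beta\|_A^2$.

(b) Put $B=2\tau R$, $T=2\sigma^2+2B^2$ and

$$\ell_i(h)=(Y_i-\langle X_i,h\rangle)^2\,1\{\|X_i\|\le\tau\},\qquad i\le m+1.$$

The last observation is an independent copy used only in the analysis. For $0\le i\le m$, let $\pi_i$ have $\gamma$-density proportional to $\exp\{-\sum_{j\le i}\ell_j(\beta_s)/T\}$. Put $\bar\beta_i=\int\beta_s\,d\pi_i$, and let $\bar\beta$ be the average of $\bar\beta_0,\dots,\bar\beta_m$. Telescoping and the variational formula give

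$$\sum_{i=0}^m-T\log\int e^{-\ell_{i+1}(\beta_s)/T}d\pi_i\le\sum_{i=1}^{m+1}\int\ell_i(\beta_s)\,dQ+T\,\mathcal K(Q|\gamma). \tag{14}$$

We claim that the $i$th term on the left has expectation at least $\mathbb E\ell_{i+1}(\bar\beta_i)$. Condition on the first $i$ observations and on $X_{i+1}$. Both quantities vanish if $\|X_{i+1}\|>\tau$. Otherwise put $v_s=\langle X_{i+1},\beta_s-\beta\rangle\in[-B,B]$ and $\bar v=\int v_s\,d\pi_i$. Integrating over the new noise variable,

$$\mathbb E\exp\Big\{\frac{\ell_{i+1}(\bar\beta_i)-\ell_{i+1}(\beta_s)}T\Big\}=e^{\phi(v_s)},\qquad\phi(v)=\frac{\bar v^2-v^2}T+\frac{2\sigma^2(v-\bar v)^2}{T^2}.$$

The derivative $\phi'(v)$ is $-2/T$ times a convex combination of $v$ and $\bar v$. Hence $(\phi')^2\le4B^2/T^2=-\phi''$ on $[-B,B]$, and $e^\phi$ is concave there. It follows that $\int e^{\phi(v_s)}d\pi_i\le e^{\phi(\bar v)}=1$. Jensen's inequality for the logarithm now proves the claim.

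Finally, $\mathbb E\ell_i(h)=\|h-\beta\|_{C_\tau}^2+\sigma^2\mathbb P(\|X\|\le\tau)$ for fixed $h$. Take expectations in (14), divide by $m+1$, and use the convexity of $\|\cdot\|_{C_\tau}^2$. ∎

### Proof of Lemma 2

Let $\tilde\beta\in\mathcal B_R$ be any estimator in $\mathcal W_{a^2n}(B)$. Split $\mathcal W_n(A)$ into independent observations $Z_1$ and $Z_2$, of sizes $an$ and $(1-a)n$. Since $aB\preceq A+\kappa I$, the map

$$\left(\sqrt{an}\,A^{1/2}h,\ \sqrt{an\kappa}\,h\right)\mapsto a\sqrt n\,B^{1/2}h$$

extends to a linear contraction $U:\mathbb H\oplus\mathbb H\to\mathbb H$. Define $\beta_s$ by passing $(Z_1,s)$ through $U$ and applying $\tilde\beta$.

Let $\gamma$ be the law of $\sigma\xi$, and let $Q$ be its translate by $\sqrt{an\kappa}\,\beta$. When $s$ is drawn from $Q$, the input to $\tilde\beta$ has exactly the law of $\mathcal W_{a^2n}(B)$. Using $aA\preceq B+\kappa I$, we get

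$$\mathbb E\int\|\beta_s-\beta\|_A^2\,dQ\le\frac1a\left(\mathbb E\|\tilde\beta-\beta\|_B^2+4\kappa R^2\right),\qquad\mathcal K(Q|\gamma)\le\frac{n\kappa R^2}{2\sigma^2}.$$

Apply Lemma 1(a) to $Z_2$, conditionally on $Z_1$ and the auxiliary noise. This adds at most $2\kappa R^2/(1-a)$ to the risk. Take the supremum over $\beta\in\mathcal B$ and then the infimum over $\tilde\beta$. ∎

### Proof of Lemma 3

We use Theorem 7.7.1 of Tropp (2015). Let $S_i$ be independent centered symmetric matrices with $\|S_i\|\le L$, and suppose that $\sum_i\mathbb ES_i^2\preceq W$. Then, for $t\ge\|W\|^{1/2}+L/3$,

$$\mathbb P\Big\{\Big\|\sum_iS_i\Big\|>t\Big\}\le\frac{8\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{t^2/2}{\|W\|+Lt/3}\Big).$$

The bound is free of the dimension, and it applies to the operators below by passing to finite dimensional compressions.

Put $\lambda=\kappa/\delta$ and $L=\tau^2/\lambda=\delta^2n/(8\log n)$. Define

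$$G_i=(C_\tau+\lambda I)^{-1/2}X_i\,1\{\|X_i\|\le\tau\},\qquad\Sigma=\mathbb E(G_i\otimes G_i),\qquad S_i=G_i\otimes G_i-\Sigma.$$

Then $\|G_i\|^2\le L$, $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le L$. Hence $\|S_i\|\le L$ and $\mathbb ES_i^2\preceq L\Sigma$.

Let $W$ be $nL$ times the operator obtained from $\Sigma$ by raising its largest eigenvalue to one. Then $\|W\|=nL$ and $\operatorname{tr}W/\|W\|\le L+1\le n$. The choice $t=\delta n$ is admissible, and the probability above is at most $8n\cdot n^{-3}$. On the complementary event,

$$\pm(\hat C-C_\tau)\preceq\delta(C_\tau+\lambda I)=\delta C_\tau+\kappa I.\qquad\blacksquare$$
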